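# Sum Without Overflow: The Sharp Variance of Homomorphic Gradient Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

A gradient compressor is homomorphic if Allreduce can add its messages exactly. For $n$ workers, dimension $d$ and $b$ bits per coordinate, Global-QSGD with linear dithering guarantees a variance parameter of about $2\sqrt{nd}\,2^{-b}$, and only when $n\le 2^{b-2}$. We determine the best possible parameter, including its leading constant. When $b\to\infty$ and $d/b\to\infty$, it is asymptotic to $n4^{-b}$ for $n\le2^b$ and to $2^{1-b}-1/n$ for $n\ge2^b$, uniformly in $n$. Our compressor is exactly unbiased and never overflows. The matching lower bound also covers biased compressors, correlated rounding and variable-length codes. For $n=o(2^b)$, it extends to any decoder applied to a sum in any abelian group.

## 1 Introduction

Data-parallel training averages $n$ gradients in $\mathbb R^d$ at every step, usually by Allreduce. Quantization shortens the messages. If they are to be added exactly, however, the same $b$ bits per coordinate must also describe the sum of all $n$ quantized vectors.

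Xin, Canini, Richtárik and Horváth [1] meet this requirement with Global-QSGD, which puts all workers on a common grid. They measure accuracy by a parameter $\theta$, the variance of the estimated mean divided by the average squared input norm. Their main result [1, Theorem 3] gives $\theta=\sqrt{d/n}/s$ for linear dithering with $s$ levels. Their overflow condition is $2n(s+1)\le2^b$, so this guarantee is at best $2\sqrt{nd}\,2^{-b}$. Their bound for exponential dithering stays above $1/(8n)$, and that variant must also round partial sums inside the network.

We show that the optimal parameter for exact addition is asymptotically $\Psi_n(2^b)$, where

$$
\Psi_n(K)=\begin{cases} n/K^2,& n\le K,\\ 2/K-1/n,& n\ge K.\end{cases}\tag{1}
$$

Our contributions are as follows.

- We construct an unbiased, overflow-free compressor with $\theta=(1+o(1))\Psi_n(2^b)$ for every $n$. This improves the linear-dithering guarantee by a factor of at least $(1-o(1))\sqrt{nd}$.
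- We prove that every homomorphic compressor has $\theta\ge(1-o(1))\Psi_n(2^b)$.
- We show that nonlinear decoding of the sum cannot improve the constant when $n=o(2^b)$.
- We give a scalar variant whose expected length is asymptotically within $0.255$ bits per coordinate of the optimum.

## 2 Related Work

**Table 1.** Leading-order bounds on $\theta$ at $b$ bits per coordinate.

| Result | Bound | Scope |
|---|---|---|
| Global-QSGD, linear [1] | upper, $2\sqrt{nd}\,2^{-b}$ | $n\le2^{b-2}$; unbiased; no overflow |
| Nested lattices [4] | upper, $n4^{-b}$ | Gaussian inputs; biased; rare overflow |
| Theorem 3(a) | upper, $\Psi_n(2^b)$ | all $n$; unbiased; no overflow |
| Single-vector compression [7] | lower, $4^{-b}$ | does not use additivity |
| Theorem 3(b) | lower, $\Psi_n(2^b)$ | all homomorphic compressors |

Homomorphic compression is formalized in THC [2] and by Hegazy et al. [3]. The closest construction to ours is the nested-lattice scheme of Krithivasan and Pradhan [4] for linear functions of Gaussian sources. The expression $n4^{-b}$ is essentially theirs. We attain it on every input with no bias and no overflow, and improve on it for $n>2^b$.

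Earlier lower bounds concern other models. They treat a single vector [7], a server that receives separate messages [5, 6], or Gaussian sources on a tree [10]. To our knowledge, none determines the constant in (1) or its transition at $n=2^b$. Our lower bound includes correlated rounding [8]. It does not include methods that requantize partial sums, such as DynamiQ [9].

We borrow several tools. Subtractive lattice dithering and the $0.255$-bit loss of scalar quantization are classical [11]. Rotation, entropy coding and worker sampling appear in [6], and sampling in proportion to norms appears in [12]. Our lower bound combines error feedback [13], the idea of posterior matching [14], and a spherical variant of the dimensional Talagrand inequality [15, 16]. Theorem 6 uses an orthogonal decomposition of the error, as in [10], and adds up information over scales, as in [17].

## 3 Overview of the Compressor

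The compressor has a resolution parameter $K$, slightly smaller than $2^b$.

**Step 1: Share norms.** The workers exchange $r_i=\|x_i\|$ and set $\sigma=\sum_i r_i/K$.

**Step 2: Sample.** A worker with $r_i<\sigma$ participates with probability about $r_i/\sigma$ and rescales its vector accordingly. All other workers participate.

**Step 3: Quantize.** Each participant rounds to a finite subset of a randomly shifted lattice with covering radius $\sigma$. The lattice is common to all workers.

**Step 4: Aggregate.** The rounded vectors are added exactly. The subsets are chosen so that at most $2^{bd}$ sums can occur.

## 4 Quantization Scheme

### 4.1 Formulation

Norms are Euclidean and $B$ is the unit ball. We write $\mathbf x=[x_1,\dots,x_n]$, $\bar x=\frac1n\sum_i x_i$ and $\mathbf r=(r_1,\dots,r_n)$. All randomness is collected in a seed $R$, independent of the input. All maps are measurable, and $O(\cdot)$ hides absolute constants. Proofs are in Appendix A.

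**Definition 1** ([1])**.** A random map $\mathcal G$ belongs to $\mathcal U^{n,d}(\theta)$ if, for every $\mathbf x$, we have $\mathbb E\,\mathcal G(\mathbf x)=\bar x$ and

$$
\mathbb E\|\mathcal G(\mathbf x)-\bar x\|^2\le\frac\theta n\sum_i r_i^2.\tag{2}
$$

**Definition 2.** A compressor is *sum-based* if

$$
\mathcal G(\mathbf x)=\operatorname{Dec}(Z;\mathbf r,R),\qquad Z=\sum_i\mathcal C_i(x_i;\mathbf r,R),
$$

where the $\mathcal C_i$ take values in an abelian group. It is *homomorphic* if the group is $\mathbb R^d$ and $\mathcal G(\mathbf x)=Z/n$.

It *uses $b$ bits* if $Z$ takes at most $2^{bd}$ values for each $(\mathbf r,R)$. It *has rate $b$* if $H(Z\mid R)\le bd$ bits for every random input that has fixed norms and is independent of $R$.

In the homomorphic case, $\mathcal C_i(x_i)$ is worker $i$'s decompressed vector, and its format on the wire is unrestricted. Global-QSGD with linear dithering and Euclidean local norms is an example. A compressor that uses $b$ bits has rate $b$. So does one whose sum has a prefix code of expected length at most $bd$ on every input.

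### 4.2 Capped Lattice Dithering

By [18, Theorem 1.1], there is an absolute constant $c_0$ such that every $\mathbb R^d$ contains a lattice $\Lambda$ whose Voronoi cell $\mathcal V$ satisfies

$$
\mathcal V\subseteq B,\qquad \operatorname{vol}B\le c_0d^2\operatorname{vol}\mathcal V.\tag{3}
$$

Let $Q$ be a Haar-distributed orthogonal matrix, shared by all workers. For a nonempty compact set $A$, define its mean width $w(A)=\mathbb E\max_{y\in A}\langle g,y\rangle$, with $g$ uniform on the unit sphere. Fix $0<\alpha\le1/2$, $0<\gamma\le1/12$ and $K\ge2$ such that

$$
e^{-d\alpha^2/2}\le\gamma,\qquad c_0d^2e^{-\alpha d}\le\alpha\gamma,\qquad e^{-\alpha^2K/3}\le\gamma.\tag{4}
$$

**Lemma 1.** For each $a\ge1$ there are a finite subset $A$ of a coset of $Q\Lambda$ and a map $q_a$ from the sphere of radius $a$ to $A$, both determined by $Q$ and an independent seed, with the following properties. Always $w(A)\le a+4\alpha+6\gamma$. For $\|x\|=a$, we have $\mathbb E q_a(x)=x$ and $q_a(x)=x+e+\zeta$, where

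$$
\mathbb E[e\mid Q]=0,\qquad \|e\|\le1,\qquad \mathbb E\|\zeta\|^2\le42\gamma.
$$

Thus rounding adds noise of size about one, yet barely increases the mean width.

### 4.3 Sampling and the Reduce Function

If $\mathbf r=0$, output zero. Otherwise choose units in which $\sigma=1$, so that $\sum_i r_i=K$. Draw independent $\beta_i\sim\operatorname{Bernoulli}(p_i)$ with $p_i=\min(1,r_i)$. Call worker $i$ *light* if $0<r_i<1$, and put

$$
N=\sum_{i\text{ light}}\beta_i,\qquad \mathcal E=\{N\le\mathbb EN+1+\alpha K\}.
$$

A light worker receives the weight $\omega_i=\beta_i\mathbf 1_{\mathcal E}/\Pr(\beta_i=1,\mathcal E)$. Every other worker receives $\omega_i=\beta_i$.

**Definition 3.** The compressor $\mathcal G_K$ is the homomorphic compressor with $\mathcal C_i(x_i)=q_{\omega_ir_i}(\omega_ix_i)$ if $\omega_i>0$, and $\mathcal C_i(x_i)=0$ otherwise. The quantizers share $Q$ and have independent seeds.

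Let $A_i$ be worker $i$'s set from Lemma 1, with $A_i=\{0\}$ if $\omega_i=0$. Mean width controls the number of possible sums.

**Lemma 2.** If each nonempty finite set $A_i$ lies in a coset of $Q\Lambda$, then

$$
|A_1+\dots+A_n|\le c_0d^2\Big(1+\sum_i w(A_i)\Big)^d.
$$

Fix a reference point $y_i\in A_i$ for each worker. Every partial sum of the vectors $\mathcal C_i(x_i)-y_i$ lies in $\sum_i(A_i-y_i)$. Messages can therefore be indices into this one set, and the reduce function returns the index of the sum. The result is exact for every reduction order.

## 5 Variance Analysis

### 5.1 Unbiasedness and Variance Bound

For each $x_i\ne0$ we have $\mathbb E\omega_i=1$, and $\omega_ir_i\ge1$ whenever $\omega_i>0$. Lemma 1 therefore shows that $\mathcal G_K$ is well defined and unbiased. Our main result is that its variance is optimal.

**Theorem 3.** There is an absolute constant $C$ such that the following holds for all $n\ge1$ whenever

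$$
\varepsilon:=2^{-b/7}+\sqrt{(b+\ln d)/d}\le1/C.
$$

**(a)** For suitable $K,\alpha,\gamma$, the compressor $\mathcal G_K$ uses $b$ bits and belongs to $\mathcal U^{n,d}\big((1+C\varepsilon)\Psi_n(2^b)\big)$.

**(b)** Every homomorphic compressor of rate $b$ that satisfies (2), whether biased or not, has $\theta\ge(1-C\varepsilon)\Psi_n(2^b)$.

### 5.2 Lower Bound by Error Feedback

Write $\Psi_n(K)=\psi(n/K)/n$, where

$$
\psi(\rho)=\max_{0\le\eta\le1}(2\eta\rho-\eta^2).
$$

This function is increasing and satisfies $\psi(\lambda\rho)\le\lambda^2\psi(\rho)$ for $\lambda\ge1$.

The formula suggests the proof. A sum with $2^{bd}$ possible values cannot approximate a random point of $nB$ to better than about $\rho=n2^{-b}$. Suppose we feed the residual back to the workers, one at a time. An input of length $\eta$ lowers the squared residual by about $2\eta\rho-\eta^2$, while the worker's error raises it by about $n\theta$. The residual cannot shrink forever, so $n\theta$ must be at least about $\psi(\rho)$.

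The difficulty is that the residual depends on the seed, whereas (2) applies only to inputs that do not. The next lemma removes this dependence. From now on entropies are in nats, and we set

$$
\varrho(V\mid W)=\sqrt{d/(2\pi e)}\;e^{h(V\mid W)/d}.
$$

The Gaussian maximum-entropy bound and the chain rule give, for any function $f$ and any $Y$ that is discrete given $W$,

$$
\varrho(V\mid W)^2\le\mathbb E\|V-f(W)\|^2,\qquad
\varrho(V\mid W,Y)\ge e^{-H(Y\mid W)/d}\varrho(V\mid W).\tag{5}
$$

Let $\kappa$ be the value of $\varrho$ for the uniform law on $B$. By Stirling's formula, $\kappa=1-O(\ln d/d)$ for $d\ge2$.

**Lemma 4.** Suppose $\mathbb E\|V\|^2$ and $h(V\mid W)$ are finite. There is a function $\xi$ of $(V,W)$ that is uniform on the unit sphere, is independent of $W$, and satisfies

$$
\mathbb E\langle V,\xi\rangle\ge\sqrt{d/(d+2)}\;\varrho(V\mid W).
$$

To make the shared norms uninformative, we restrict the inputs to unit vectors $(x,\sqrt{1-\|x\|^2})$ and discard the last output coordinate. After renaming $d-1$ as $d$, this leaves a compressor on $B^n$ with no side information. For every random input independent of $R$, it satisfies

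$$
\mathbb E\Big\|n\mathcal G(\mathbf x)-\sum_i x_i\Big\|^2\le n\delta,\qquad H(Z\mid R)\le d\ln M.\tag{6}
$$

Here $\delta=n\theta$ and $M=2^{b(d+1)/d}$, which is $2^b(1+O(b/d))$ when $b=O(d)$. In the homomorphic case we also discard the last coordinate of $Z$.

**Lemma 5.** Suppose a homomorphic compressor on $B^n$ satisfies (6). Let $c,m$ be positive integers with $\ell=n-c-2m\ge1$, and put

$$
\rho=\kappa^2\sqrt{\frac d{d+2}}\;\frac{\ell}{M\sqrt{1+n\delta/c^2}}.
$$

Then $\psi(\rho)\le\delta\big(1+\sqrt{c/m}\big)^2$.

### 5.3 Arbitrary Decoders

Lemma 5 needs many workers. The next result covers small $n$ and allows wraparound, hashing and any nonlinear decoder.

**Theorem 6.** There is an absolute constant $C$ such that, for $d\ge3$, $1\le b\le d$ and $n\le2^b$, every sum-based compressor of rate $b$ satisfying (2) has

$$
\theta\ge\Big(1-C(n2^{-b})^{1/3}-C\sqrt{b/d}\Big)\,n4^{-b}.
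$$

## 6 Convergence Analysis

Let $g_1,\dots,g_n$ be independent unbiased estimates of $\nabla f_1,\dots,\nabla f_n$ with average variance $v^2$, and let $f=\frac1n\sum_i f_i$. For $\mathcal G\in\mathcal U^{n,d}(\theta)$, Lemma 4 of [1] gives

$$
\mathbb E\|\mathcal G(g_1,\dots,g_n)-\nabla f\|^2\le\frac\theta n\sum_i\|\nabla f_i\|^2+(1+n\theta)\frac{v^2}n.
$$

The factor $1+n\theta$ is the cost of compression in the convergence analysis of [1]. By Theorem 3, its best value over homomorphic compressors is asymptotically $1+n^24^{-b}$ for $n\le2^b$, and $2n2^{-b}$ for $n\ge2^b$. In particular, as $n\to\infty$ with $d/\log n\to\infty$, holding this factor to $2$ takes exactly $\log_2n+o(1)$ bits per coordinate.

## 7 Implementation

We do not claim that $\mathcal G_K$ can be computed efficiently. If an expected-length guarantee suffices, coordinatewise rounding comes close. In units with $\sigma=1$, let $\Delta=\sqrt{12/d}$ and draw independent $u_i$ uniform on $[-\frac12,\frac12]^d$. A worker with $\beta_i=1$ sets

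$$
z_i=\operatorname{round}\big(x_i/(p_i\Delta)+u_i\big),\qquad \mathcal C_i(x_i)=\Delta(z_i-u_i).
$$

Both are zero if $\beta_i=0$. The network adds the integer vectors $z_i$.

**Proposition 7.** For all $n,d$ and $K\ge1$, this compressor belongs to $\mathcal U^{n,d}(\Psi_n(K))$. One fixed prefix code represents every partial sum of the $z_i$ with at most $\log_2(K+4)+0.255+1/d$ expected bits per coordinate.

Take the example of [1], with $d=10^6$, $n=16$ and eight bits. The choice $K=210$ gives $\theta<3.7\cdot10^{-4}$. With fixed-length words, the bounds of [1] are about $35.7$ for linear dithering and above $7.8\cdot10^{-3}$ for exponential dithering.

**Limitations.** We do not charge for the seed or the $n$ norms. The error term in Theorem 3 is not optimized, so part (b) gives no numerical guarantee at eight bits. We improve the variance part of [1, Theorem 3] and make no claim about its sparsity part. We report no experiments.

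## 8 Conclusion

The optimal variance of homomorphic compression is asymptotically $\Psi_n(2^b)$. Each extra bit divides it by four while $n\le2^b$, but only by two when $n\gg2^b$. Exact unbiasedness and freedom from overflow cost nothing to leading order. It remains open whether nonlinear decoders can improve the constant when $n$ is of order $2^b$ or larger.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Fix $t\ge1/2$, and let $u$ be uniform on $\mathcal V$ and independent of $Q$. For any fixed point $v$, the vector from $v$ to the nearest point of $\Lambda+u$ is uniform on $\mathcal V$. By (3) and (4),

$$
\Pr\big(\operatorname{dist}(v,\Lambda+u)<1-\alpha\big)\le c_0d^2(1-\alpha)^d\le\alpha\gamma.
$$

Call $u$ *good* if $\Pr_g(\operatorname{dist}(tg,\Lambda+u)<1-\alpha)\le\alpha$. By Markov's inequality, $u$ is good with probability at least $1-\gamma$. Put $u'=u$ in that case, and otherwise let $u'$ be a fixed good shift. Define

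$$
A=Q(\Lambda+u')\cap\{y:\|y\|^2\le t^2+1+2\alpha t\}.
$$

For $\|x\|=t$, let $\tilde q_t(x)$ be the nearest point of $A$, with ties broken by a fixed order on $\Lambda$. The coset point nearest to $(1-1/t)_+x$ has norm at most $\max(t,1)$, so it lies in $A$. It is within distance $2$ of $x$, hence $\|\tilde q_t(x)-x\|\le2$.

*Mean width.* For $y\in A$ and a unit vector $g$,

$$
2t\langle g,y\rangle=t^2+\|y\|^2-\|tg-y\|^2\le2t^2+1+2\alpha t-\operatorname{dist}(tg,Q(\Lambda+u'))^2.
$$

Since $u'$ is good, the squared distance averages at least $(1-\alpha)^3\ge1-3\alpha$ over $g$. Thus $w(A)\le t+\alpha+3\alpha/(2t)\le t+4\alpha$.

*Error.* Let $x+e$ be the point of $Q(\Lambda+u)$ nearest to $x$. Given $Q$, the vector $e$ is uniform on $Q\mathcal V$, so $\mathbb E[e\mid Q]=0$ and $\|e\|\le1$. Its unconditional law is rotation invariant. The spherical cap bound [20] therefore gives

$$
\Pr(\langle x,e\rangle>\alpha t)\le e^{-d\alpha^2/2}\le\gamma.
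$$

If $u$ is good and $\langle x,e\rangle\le\alpha t$, then $x+e\in A$. Consequently $\tilde q_t(x)=x+e+\zeta_0$, with $\|\zeta_0\|\le3$ and $\Pr(\zeta_0\ne0)\le2\gamma$.

*Removing the bias.* Rotation invariance gives $\mathbb E\tilde q_t(x)=\nu(t)x/t$ for a scalar $\nu(t)$, and the error bound gives $|\nu(t)-t|\le6\gamma$. Hence $\nu(a-6\gamma)\le a\le\nu(a+6\gamma)$. Let the seed choose $t\in\{a-6\gamma,a+6\gamma\}$ so that $\mathbb E\nu(t)=a$, and set $q_a(x)=\tilde q_t(tx/a)$. This map is unbiased. With $\zeta=\zeta_0+(t-a)x/a$, we get $\mathbb E\|\zeta\|^2\le36\gamma+72\gamma^2\le42\gamma$. ∎

### A.2 Proof of Lemma 2

Mean width is additive under Minkowski sums. Urysohn's inequality [19], applied to the convex hull, gives $\operatorname{vol}F\le w(F)^d\operatorname{vol}B$ for compact $F$. The set $S=\sum_iA_i$ lies in one coset of $Q\Lambda$, so

$$
|S|\operatorname{vol}\mathcal V=\operatorname{vol}(S+Q\mathcal V)\le\operatorname{vol}(S+B)\le\Big(1+\sum_iw(A_i)\Big)^d\operatorname{vol}B.
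$$

Now apply (3). ∎

### A.3 Proof of Theorem 3(a)

Take $\gamma=2^{-8b}$, $\alpha=C_1\varepsilon$ and $K=2^b/(1+C_2\alpha)$. We choose $C_1$, then $C_2$, then $C$ sufficiently large, so that $\alpha\le1/2$ and $K\ge2^{b-1}$. Then

$$
\alpha d\ge\alpha^2d\ge C_1^2(b+\ln d),\qquad \alpha\ge d^{-1/2},\qquad \alpha^2K\ge C_1^2\,2^{5b/7-1}.
$$

These inequalities imply (4). Moreover, each of $1/K$, $\gamma$ and $\ln(c_0d^2)/d$ is at most $\alpha$.

*Number of sums.* Since $\mathbb EN\le K$, Bernstein's inequality gives $\Pr(N>\mathbb EN+\alpha K)\le e^{-\alpha^2K/3}\le\gamma$. Forcing one $\beta_i$ to equal $1$ raises $N$ by at most one. Hence $\Pr(\mathcal E^c)\le\gamma$, and $\Pr(\mathcal E^c\mid\beta_i=1)\le\gamma$ for each light worker. In particular, light workers have $\omega_ir_i\le1/(1-\gamma)$.

For every seed, at most $K+1+\alpha K\le2K$ workers participate, and

$$
\sum_iw(A_i)\le\frac{K+1+\alpha K}{1-\gamma}+2K(4\alpha+6\gamma)\le K(1+O(\alpha)).
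$$

Lemma 2 bounds the number of sums by $[K(1+O(\alpha))]^d$. The implied constant does not depend on $C_2$, so this is at most $2^{bd}$ for large $C_2$.

*Variance.* Ignore workers with $x_i=0$. Split $\sum_i(\mathcal C_i(x_i)-x_i)$ into

$$
T_1=\sum_i\Big(\frac{\beta_i}{p_i}-1\Big)x_i,\quad
T_2=\sum_{\omega_i>0}e_i,\quad
T_3=\sum_i\Big(\omega_i-\frac{\beta_i}{p_i}\Big)x_i,\quad
T_4=\sum_{\omega_i>0}\zeta_i.
$$

Given $Q$ and the $\beta_i$, the $e_i$ are independent and centered. Put $\phi(r)=1-(1-r)_+^2$, which is concave. By Jensen's inequality,

$$
\mathbb E\|T_1+T_2\|^2\le\sum_i\big[r_i^2(1/p_i-1)+p_i\big]=\sum_i\phi(r_i)\le n\phi(K/n)=K^2\Psi_n(K).\tag{7}
$$

Next, $\|T_3\|\le N(2\gamma+\mathbf 1_{\mathcal E^c})$ and $\mathbb EN^4=O(K^4)$. Cauchy–Schwarz gives $\mathbb E\|T_3\|^2=O(K^2\sqrt\gamma)$. Also $\mathbb E\|T_4\|^2\le(2K)^2\cdot42\gamma$. Both quantities are $O(K^{-2})$, whereas $K^2\Psi_n(K)\ge1$.

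By the triangle inequality in $L^2$, the variance of the sum is at most $(1+O(1/K))K^2\Psi_n(K)$. Finally, $K^2\le n\sum_ir_i^2$ and $\Psi_n(K)\le(1+C_2\alpha)^2\Psi_n(2^b)$. Dividing by $n^2$ proves (2) with the stated $\theta$. ∎

### A.4 Proof of Lemma 4

It suffices to treat constant $W$. Applying the construction to each conditional law makes $\xi$ independent of $W$, and Jensen's inequality then gives the conditional bound.

Let $p$ be the density of $V$. Let $F_j(\cdot\mid V_{<j})$ be the conditional distribution function of $V_j$, and let $\Phi$ be the standard normal distribution function. The vector with coordinates $G_j=\Phi^{-1}(F_j(V_j\mid V_{<j}))$ is standard Gaussian. Set $\xi=G/\|G\|$.

Inverting the construction gives $V=T(G)$, where $T_j$ depends only on $G_1,\dots,G_j$ and is nondecreasing in $G_j$. Differentiating $F_j(T_j\mid T_{<j})=\Phi(G_j)$ and multiplying over $j$ yields, almost surely,

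$$
\prod_j\partial_jT_j(G)=\varphi(G)/p(V),
$$

where $\varphi$ is the standard Gaussian density on $\mathbb R^d$.

Let $m(r)=e^{r^2/2}\int_r^\infty e^{-s^2/2}ds$ and $\chi(g)=m(\|g\|)\varphi(g)$. Then $-\partial_j\chi=\varphi(g)g_j/\|g\|$, which is odd in $g_j$ and has the sign of $g_j$. With the other coordinates fixed,

$$
\int T_j(-\partial_j\chi)\,dg_j=\int\big(T_j-T_j|_{g_j=0}\big)(-\partial_j\chi)\,dg_j\ge\int\chi\,\partial_jT_j\,dg_j.
$$

The inequality uses Tonelli's theorem and the fact that an increment of a nondecreasing function is at least the integral of its derivative. Summing over $j$ and applying the AM–GM and Jensen inequalities,

$$
\mathbb E\langle V,\xi\rangle\ge d\,\mathbb E\Big[m(\|G\|)\Big(\frac{\varphi(G)}{p(V)}\Big)^{1/d}\Big]\ge\frac{d\,e^{h(V)/d}}{\sqrt{2\pi e}}\;e^{\mathbb E\ln m(\|G\|)}.
$$

Birnbaum's inequality [21] states that $m(r)\ge2/(r+\sqrt{r^2+4})$, and this is at least $(r^2+2)^{-1/2}$. Hence $\mathbb E\ln m(\|G\|)\ge-\frac12\ln(d+2)$. ∎

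### A.5 Proof of Lemma 5

*Errors on random subsets.* For a law $\mu$ on $B$, define

$$
e_i^\mu(x)=\mathcal C_i(x)-x-\int(\mathcal C_i(y)-y)\,d\mu(y).
$$

The integral is a function of $R$. Let $X\sim\mu$ be independent of $R$. Apply (6) first to independent inputs of law $\mu$, and then to $n$ copies of $X$. Taking variances conditional on $R$ gives

$$
\sum_i\mathbb E\|e_i^\mu(X)\|^2\le n\delta,\qquad \mathbb E\Big\|\sum_ie_i^\mu(X)\Big\|^2\le n\delta.
$$

Let $S$ be a uniform $k$-subset of the workers, independent of $(X,R)$, and put $q=k(k-1)/(n(n-1))$. Expanding the square combines these two quantities with the nonnegative weights $k/n-q$ and $q$. Therefore

$$
\mathbb E\Big\|\sum_{i\in S}e_i^\mu(X)\Big\|^2\le k\delta.\tag{8}
$$

Put $\eta=\min(\rho,1)$. Write $e_i^0$ when $\mu$ is uniform on $B$, and $e_i^1$ when it is uniform on the sphere of radius $\eta$.

*A target of high entropy.* Order the workers uniformly at random. Let $S_1$ consist of the first $\ell$ workers and $S_2$ of the next $c$. Call the rest $i_1,\dots,i_{2m}$, and put $\mathcal R_t=(R,S_1,S_2,i_1,\dots,i_t)$. Draw $X,X'$ uniformly from $B$, independently of each other and of everything else, and set

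$$
V=\ell X+\sum_{i\in S_1}e_i^0(X)+cX',\qquad Y_0=V+\sum_{i\in S_2}e_i^0(X').
$$

By (8), $\mathbb E\|V-Y_0\|^2\le c\delta$ and $\mathbb E\|V-\ell X\|^2\le n\delta+c^2$. The chain rule gives

$$
h(V\mid\mathcal R_t)=h(cX')+h(X)-h(X\mid V,\mathcal R_t).
$$

Estimating $X$ by $V/\ell$ in (5), we obtain

$$
\varrho(V\mid\mathcal R_t)\ge\frac{\kappa^2\ell}{\sqrt{1+n\delta/c^2}}.\tag{9}
$$

*Feedback.* For $t<m$, apply Lemma 4 with $W=(Y_t,\mathcal R_t)$. Multiply the resulting unit vector by $\eta$ to obtain $\xi_{t+1}$, and set

$$
Y_{t+1}=Y_t+\xi_{t+1}+e^1_{i_{t+1}}(\xi_{t+1}).
$$

We claim that, given $\mathcal R_t$, the vector $Y_t$ has the law it would have if $\xi_1,\dots,\xi_t$ were fresh independent samples from the sphere of radius $\eta$. This is trivial for $t=0$.

Suppose it holds at time $t$. Up to a function of $\mathcal R_t$, the vector $Y_t$ is then distributed as $Z$ on the following input: $X$ on $S_1$, $X'$ on $S_2$, fresh samples on $i_1,\dots,i_t$, and zero elsewhere. Thus (6) gives $H(Y_t\mid\mathcal R_t)\le d\ln M$. By (5) and (9), Lemma 4 is applicable and yields

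$$
\mathbb E\langle V,\xi_{t+1}\rangle\ge\eta\rho.\tag{10}
$$

Moreover, $\xi_{t+1}$ is independent of $(Y_t,\mathcal R_t)$. Given $\mathcal R_t$, the index $i_{t+1}$ is independent of $(V,Y_t,\xi_{t+1})$. So, given $\mathcal R_{t+1}$, the new input is still uniform and independent of $Y_t$, and the law of $Y_t$ is unchanged. This proves the claim at time $t+1$.

*Decrease of the residual.* Put $D_t=\mathbb E\|V-Y_t\|^2$ and $F_t=\mathbb E\|V-Y_t-\xi_{t+1}\|^2$. Since $\mathbb E\langle Y_t,\xi_{t+1}\rangle=0$, inequality (10) gives

$$
F_t\le D_t-2\eta\rho+\eta^2=D_t-\psi(\rho).
$$

Let $\bar e$ be the average of $e_i^1(\xi_{t+1})$ over the $2m-t$ unused workers. These workers form a uniform subset independent of $(R,\xi_{t+1})$, so (8) gives $\mathbb E\|\bar e\|^2\le\delta/m$. Likewise, $\mathbb E\|e^1_{i_{t+1}}(\xi_{t+1})\|^2\le\delta$.

Expand $D_{t+1}$. Averaging over $i_{t+1}$ replaces that worker's error by $\bar e$ in the cross term. By Cauchy–Schwarz,

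$$
D_{t+1}\le F_t+2\sqrt{F_t\delta/m}+\delta.
$$

Suppose $\psi(\rho)>\delta(1+\sqrt{c/m})^2$. Whenever $D_t\le c\delta$, the last two displays give $D_{t+1}<D_t-c\delta/m$. Since $D_0\le c\delta$, this forces $D_m<0$, a contradiction. ∎

### A.6 Proof of Theorem 6

Work under (6) and put $\tau=n/M$. We may assume $\delta\le\tau^2$ and $\tau\le1/64$, since otherwise the claim is immediate. Let $\lambda=\lfloor\tau^{-1/3}\rfloor\ge4$, and let $L\ge1$ be the least integer with $\lambda^{L^2}\ge n$. Then $L\le1+\sqrt b$. Define

$$
n_k=\lambda^{k^2},\quad a_k=2^{-k-1}/\lambda\quad(0\le k<L),\qquad n_L=n,\quad a_L=1-1/\lambda,
$$

and put $v_k=a_kn_k$.

Choose a uniformly random chain $W_0\subseteq\dots\subseteq W_L$ of sets of workers with $|W_k|=n_k$. Write $\mathcal R=(R,W_0,\dots,W_L)$. Draw independent $X_0,\dots,X_L$ uniformly from $B$, and give worker $i$ the input

$$
x_i=\sum_{k:\,i\in W_k}a_kX_k\in B.
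$$

*Claim.* The vector $U_k=\sum_{j\le k}v_jX_j$ can be estimated from $(Z,X_{>k},\mathcal R)$ with mean squared error at most $n\delta/\lfloor n/n_k\rfloor$. This is at most $2n_k\delta$, and it equals $\delta$ for $k=0$.

To prove the claim, consider an auxiliary input. Use a random ordering to form $J=\lfloor n/n_k\rfloor$ disjoint blocks of $n_k$ workers. Each block receives inputs built like those of $W_k$, using its initial segments as the chain and its own independent copies of $X_0,\dots,X_k$. All blocks share the offset $o=\sum_{j>k}a_jX_j$. Leftover workers receive zero.

Condition on $R$, $o$ and the ordering. Let $P_j$ be the conditional mean of the error $n\mathcal G-\sum_ix_i$ given block $j$'s variables, minus its overall mean. The blocks are independent, so the $P_j$ are mutually orthogonal projections of the error. Hence $\sum_j\mathbb E\|P_j\|^2\le n\delta$, and symmetry gives $\mathbb E\|P_1\|^2\le n\delta/J$.

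Identify the first block and its chain with $W_0,\dots,W_k$. Then $P_1=\widehat U-U_k$, where $\widehat U$ is the corresponding centered conditional mean of $n\mathcal G$. It depends on the first block's variables only through that block's message sum. Averaging $\widehat U$ over the remaining randomness in the ordering cannot increase its error.

In the original experiment, the message sum of $W_k$ equals $Z-\sum_{i\notin W_k}\mathcal C_i(x_i)$. This is a function of $(Z,X_{>k},\mathcal R)$, which proves the claim.

*Adding the scales.* For $k\ge1$ put

$$
\epsilon_k=\frac{\sum_{j\le k-2}v_j+\sqrt{2n_k\delta}}{v_{k-1}}.
$$

Estimate $X_k$ by $\widehat U/v_k$. By (5) and the triangle inequality, $\varrho(X_k\mid Z,X_{>k},\mathcal R)$ is at most $(1+\epsilon_k)v_{k-1}/v_k$ for $k\ge1$, and at most $\sqrt\delta/v_0$ for $k=0$. The chain rule gives $d\ln M\ge\sum_kI(X_k;Z\mid X_{>k},\mathcal R)$. The ratios telescope, so

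$$
M\ge\kappa^{L+1}\frac{v_L}{\sqrt\delta}\prod_{k=1}^L(1+\epsilon_k)^{-1}.
$$

For $1\le j<L$ we have $v_{j-1}/v_j=2\lambda^{1-2j}\le1/2$. Also

$$
\frac{\sqrt{2n_k\delta}}{v_{k-1}}\le\sqrt2\,\tau\,2^k\lambda^{2-(k-2)^2/2}.
$$

Therefore $\sum_k\epsilon_k=O(1/\lambda+\lambda^2\tau)=O(\tau^{1/3})$. Since $v_L=(1-1/\lambda)n$ and $\kappa^{L+1}\ge1-O(\sqrt{b/d})$, we conclude that

$$
\sqrt\delta\ge\big(1-O(\tau^{1/3}+\sqrt{b/d})\big)\,n/M.
$$

Substituting $\delta=n\theta$ and $M=2^b(1+O(b/d))$ finishes the proof. ∎

### A.7 Proof of Theorem 3(b)

If $n\le2^{b/2}$, Theorem 6 applies, and $(n2^{-b})^{1/3}\le2^{-b/6}\le\varepsilon$.

Otherwise, put $\alpha=2^{-b/7}$. We may assume $\theta\le\Psi_n(2^b)\le2\alpha^7$. Apply Lemma 5 with $c=\lceil\alpha^3n\rceil$ and $m=\lceil\alpha n\rceil$. Since $\alpha^3n\ge1$,

$$
\ell\ge(1-6\alpha)n,\qquad c/m\le2\alpha^2,\qquad n\delta/c^2\le\theta/\alpha^6\le2\alpha.
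$$

Thus $\rho\ge(1-O(\varepsilon))\,n2^{-b}$. Lemma 5 and the scaling property of $\psi$ give

$$
n\theta\ge(1-O(\varepsilon))\,\psi(n2^{-b})=(1-O(\varepsilon))\,n\Psi_n(2^b).\qquad∎
$$

### A.8 Proof of Proposition 7

A participating worker outputs $x_i/p_i+e_i$, where $e_i$ is uniform on $[-\Delta/2,\Delta/2]^d$. These errors are independent and centered, with $\mathbb E\|e_i\|^2=1$. The compressor is therefore unbiased, and the error of its sum has the form $T_1+T_2$. Inequality (7) and $K^2\le n\sum_ir_i^2$ give the variance bound.

The vectors $\Delta z_i=\beta_i(x_i/p_i+e_i+\Delta u_i)$ are independent. Each has mean $x_i$ and variance at most $r_i^2(1/p_i-1)+4p_i\le5r_i$. So every partial sum $z$ satisfies $\mathbb E\|z\|^2\le dv$, where $v=(K^2+5K)/12$.

Use the Shannon code for the law on $\mathbb Z^d$ proportional to $e^{-\|z\|^2/(2v)}$. Its normalizing constant is at most $(1+\sqrt{2\pi v})^d$. The expected length is therefore at most

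$$
d\log_2\big(\sqrt e\,(1+\sqrt{2\pi v})\big)+1\le d\log_2\big(\sqrt{\pi e/6}\,(K+4)\big)+1.
$$

Finally, $\frac12\log_2(\pi e/6)<0.255$. ∎
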